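# How Many Rounds Does Private Assisted Learning Need? Sharp Rates for Convex Losses in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In assisted learning, a small organization and a large provider minimize the sum of their training losses. They may not share data and can interact only a few times, but computation and message length are unlimited. We determine the cost of limited interaction when data are protected by differential privacy and the losses are convex and bounded on a ball of fixed dimension $d\ge2$. If the smaller party has $n$ records, the optimal excess total loss after $R$ messages is $(\varepsilon n)^{\rho^R}/\varepsilon$, up to logarithmic factors. Here $\rho=\frac{d-1}{d+1}$ under pure privacy, and $\rho=\frac{d-1}{d+3}$ under approximate privacy with $\delta\le n^{-2}$. For pure privacy or inverse-polynomial $\delta$, matching a centralized private learner therefore takes about $\log\log(\varepsilon n)/\log(1/\rho)$ messages. If the losses are also Lipschitz, then $\Theta(d)$ messages, independently of $n$, are necessary and sufficient to come within polylogarithmic factors of the centralized learner. Constants and powers of logarithms in the error bounds depend on $d$.

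## 1 Introduction

An organization with few or unrepresentative records can improve its model by consulting a provider that holds more. Chen, Zhou, Ding and Zhou (2023) formulated this as assisted learning, under three rules. The parties do not share data, they interact only a few times, and each interaction may use unlimited computation and communication. The goal is the performance of an oracle that holds both datasets. Their algorithm converges to a stationary point as the number of rounds grows, and it comes close to the oracle within ten rounds in their experiments.

This leaves open how close to the oracle *any* method can come in a given number of rounds. Lower bounds based on bandwidth do not answer the question, because one unlimited message can describe an entire loss function. The only obstacle is the rule against sharing data. We make that rule precise through differential privacy, which Chen et al. also consider, and answer the question for convex losses in fixed dimension.

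### 1.1 Our Contributions

For bounded convex losses, we find the optimal exponent of the excess training loss for every fixed $d\ge2$ and every number of messages (Theorem 1). The exponent decays geometrically in the number of messages. It differs between pure and approximate privacy, and the rate does not depend on the size of the larger dataset. Under pure privacy, this determines the number of messages needed to match the private oracle up to an additive constant (Corollary 1).

For Lipschitz convex losses, we show that the number of messages need not grow with the sample size at all (Theorem 2). Under approximate privacy with $\delta\le n^{-2}$, $\lfloor d/2\rfloor+1$ messages reach the oracle up to polylogarithmic factors, while fewer than $d/4$ leave a polynomial gap. Under pure privacy the two thresholds are $d+1$ and $d/2$. These lower bounds hold even for smooth losses.

All lower bounds allow arbitrary messages and arbitrary local computation.

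### 1.2 Related Work

**Assisted learning.** Xian et al. (2020) introduced assisted learning for parties holding different features. We use the setting of Chen et al. (2023), in which the parties hold different records.

**Private distributed learning.** McGregor et al. (2010) studied the limits of two-party differential privacy. For convex learning across silos, Lowy and Razaviyayn (2023) and Gao et al. (2024) attain optimal population risk with a number of rounds polynomial in the sample size. Their guarantees, unlike ours, are suited to high dimension. Auddy, Peng and Paul (2026) give minimax bounds for multi-round private parametric estimation. The need for interaction has mainly been studied in the local model, where each party holds one record (Smith, Thakurta and Upadhyay, 2017; Dagan and Feldman, 2020; Joseph, Mao and Roth, 2020). We know of no earlier work that determines the trade-off in Theorem 1. Its doubly exponential form resembles that of batched bandits (Perchet et al., 2016).

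**Techniques.** The lower bounds combine pointer chasing (Nisan and Wigderson, 1993) with fingerprinting (Tardos, 2003; Bun, Ullman and Vadhan, 2014; Dwork et al., 2015). The upper bounds use the median mechanism (Roth and Roughgarden, 2010) and chaining (Błasiok et al., 2019). Lemma 3 adapts the Mahler-volume counting argument of Arya, da Fonseca and Mount (2023).

## 2 Assisted Learning with Bounded Losses

### 2.1 Problem Formulation

The learner L holds $n$ records and the provider P holds at least $n$. The sizes are public. The model lies in the Euclidean unit ball $\Theta\subset\mathbb R^d$, where $d\ge2$.

**Assumption 1.** The loss of each record is an arbitrary continuous convex function $\Theta\to[0,1]$.

Let $f_{\rm L}$ and $f_{\rm P}$ be the sums of the losses held by each party. The objective is $f=f_{\rm L}+f_{\rm P}$, with minimum $f^*$.

> **Private Assisted Learning Protocols**
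>
> 1. *Limited assistance.* The parties exchange $R\ge1$ alternating messages, in an order fixed by the protocol. The recipient of the last message then announces a model $\hat\theta\in\Theta$.
> 2. *No data sharing.* The transcript, including $\hat\theta$, is $(\varepsilon,\delta)$-differentially private with respect to replacing any one record of either party.
> 3. *Unlimited resources.* Computation and message length are unrestricted.

One assistance round of Chen et al. consists of two messages. Let $\mathcal E_R$ be the infimum of all $E$ for which some protocol achieves $f(\hat\theta)\le f^*+E$ with probability at least $0.9$ on every input. A centralized private oracle achieves $O(d/\varepsilon)$ by the exponential mechanism (Bassily, Smith and Thakurta, 2014).

Throughout, $0<\varepsilon\le1$, $\varepsilon n\ge16$ and $0\le\delta\le n^{-2}$. Define
$$
(p,\sigma)=\begin{cases}(1,\ 1/\varepsilon),&\delta=0,\\ (2,\ \sqrt{\log(1/\delta)}/\varepsilon),&\delta>0,\end{cases}
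\qquad \rho=\frac{d-1}{d-1+2p}.
$$
The positive constants $c,C$ depend only on $d$ and may change between occurrences.

### 2.2 AssistCvx for Bounded Losses

The parties maintain a public simplex that approximates a sublevel set of $f$. Each message lowers the level. Appendix A.3 specifies the steps.

> **Algorithm 1: AssistCvx**
>
> The provider privately samples an initial simplex and sends first.
>
> **For** messages $1,\dots,R$:
>
> **Sender:**
> - Rescale the current simplex to be regular. Divide the surrounding region into shells by distance to its boundary.
> - In each shell, release noisy loss differences on successively finer nets.
> - In each shell, privately release a Lipschitz convex envelope of the local loss.
>
> **Receiver:**
> - Add its own loss, and privately select a large simplex with low estimated total loss.
>
> **Output:** a vertex of the last simplex.

**Discussions.** Suppose the current error is $E$. A direct description of a Lipschitz convex function to relative accuracy $\alpha$ takes about $\alpha^{-d/2}$ numbers. The nets reduce the influence of each record on these numbers, until their privacy cost is that of only $\alpha^{-(d-1)/2}$ loss values. The noise is then about $\sigma\alpha^{-(d-1)/(2p)}$. Balancing it against $\alpha E$ takes $E/\sigma$ to $(E/\sigma)^\rho$.

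### 2.3 Round Complexity of Assisted Learning

**Theorem 1.** Let Assumption 1 hold, and put $\mu=(\varepsilon n)^{\rho^R}$. For every $R\ge1$,
$$
\frac{c\,\mu}{\varepsilon}\ \le\ \mathcal E_R\ \le\ C\sigma\mu\,(\log 3\mu)^{C}.
$$
The constants do not depend on $R$ or on the provider's size.

**Corollary 1.** Let Assumption 1 hold, and fix a sufficiently large constant $C_*=C_*(d)$. The least $R$ with $\mathcal E_R\le C_*/\varepsilon$ is
$$
\frac{\log\log(\varepsilon n)}{\log\frac{d+1}{d-1}}\pm O_d(1)\quad\text{if }\delta=0,
\qquad
\frac{\log\log(\varepsilon n)}{\log\frac{d+3}{d-1}}\pm O_d\Big(\log\log\log\frac1\delta\Big)\quad\text{if }\delta>0.
$$

The proofs are in the appendix. The lower bound hides the minimizer in nested spherical caps, with the parties alternately holding the pointer to the next cap. There are too many caps for a party to release all its pointers privately, so it must wait to learn which cap matters. Deeper levels use fewer records and hence need fewer caps. This produces the geometric decay of the exponent.

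## 3 Assisted Learning with Lipschitz Losses

### 3.1 Problem Formulation

The hard losses in Theorem 1 are steep near the boundary. The convergence analysis of Chen et al. assumes bounded gradients, so we now add that condition.

**Assumption 2.** Every loss satisfies Assumption 1 and is $1$-Lipschitz.

Write $\mathcal E_R^{\rm Lip}$ for the corresponding optimal error.

### 3.2 AssistGrid for Lipschitz Losses

This algorithm transmits only models and noisy loss values.

> **Algorithm 2: AssistGrid**
>
> The provider privately samples an initial simplex and sends first.
>
> **For** messages $1,\dots,R$:
>
> **Sender:**
> - Enclose each current simplex in a box. For every dyadic choice of spacings along its axes, release noisy losses on the resulting grid.
>
> **Receiver:**
> - For each grid and each target level, privately select a large simplex with low estimated total loss.
>
> **Output:** a privately selected best point among the accurately measured grids.

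**Theorem 2.** Let Assumption 2 hold.

1. If $R\ge\lfloor d/p\rfloor+1$, then $\mathcal E_R^{\rm Lip}\le\sigma(\log\varepsilon n)^C$.
2. If $R<d/(2p)$, then $\mathcal E_R^{\rm Lip}\ge c(\varepsilon n)^{1-2pR/d}/\varepsilon$, even when all losses have $1$-Lipschitz gradients.

A message fails to reach the oracle level only if the sublevel sets become much thinner along the way. Lipschitz losses vary little in thin directions, so these directions become cheap to explore privately. A potential function bounded by $d$ limits how often this can happen.

## 4 Conclusion

Privacy alone forces interaction in assisted learning, even when messages are unlimited. In fixed dimension, bounded convex losses need a doubly logarithmic number of messages to approach the oracle, and Lipschitz losses need only a constant number.

The results concern the training objective, and our algorithms have constants and running times at least exponential in $d$. They give no guarantee for deep networks. The factor of about two between the thresholds in Theorem 2 remains open.

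## A Appendix

### A.1 Private Tools and Localization

A number has *sensitivity* $\lambda$ if replacing one record changes it by at most $\lambda$, with earlier releases held fixed. Each of the following tools is $(\varepsilon,\delta)$-private and fails with probability at most $\beta$. The first two, and the composition theorems, are in Dwork and Roth (2014).

- **(T1)** Laplace or Gaussian noise releases $N$ numbers of sensitivity $\lambda$ with maximum error $C\sigma\lambda N^{1/p}\log(2N/\beta)$.
- **(T2)** The exponential mechanism maximizes over $N$ scores of sensitivity $\lambda$ to within $C\lambda\log(2N/\beta)/\varepsilon$.
- **(T3)** Let $h$ be a function on a finite set $Z$ whose values have sensitivity $\lambda$. Suppose $h$ is uniformly within $\gamma$ of some member of a public finite family $\mathcal C$. Put $T=\lceil\log_2|\mathcal C|\rceil+1$. Then $h$ can be released with error $\gamma+3\zeta$, where $\zeta=C\sigma\lambda T^{1/p}\log(2T|Z|/\beta)$.

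Tool (T3) is the median mechanism, and works as follows. Predict by the pointwise median of the surviving members of $\mathcal C$. Privately select a point of largest discrepancy, and measure $h$ there. By composition, $T$ such steps can all be made accurate to $\zeta$. If the measured discrepancy is at most $\gamma+\zeta$, output the median. Otherwise delete the members farther than $\gamma+\zeta$ from the measurement. This deletes at least half of them and keeps the good member.

Let $S(E)=\{\theta\in\Theta:f(\theta)\le f^*+E\}$, and let $\theta^*$ be a minimizer. By convexity, for $b\ge1$,
$$
S(bE)-\theta^*\subseteq b\,(S(E)-\theta^*),\qquad \operatorname{vol}S(bE)\le b^d\operatorname{vol}S(E).\tag{1}
$$
A simplex $\Delta$ **locates level $E$** if
$$\Delta\subseteq S(C_0E)\quad\text{and}\quad\operatorname{vol}\Delta\ge\operatorname{vol}S(E)/C_0.$$
Here $C_0=C_0(d)$ is fixed and large. Each step below produces a simplex whose constants do not depend on $C_0$, so this choice is not circular.

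We use two elementary facts.

- If $\Delta$ locates level $E$, then $S(C_0E)$ lies in a $C$-fold dilate of $\Delta$. Indeed, replacing a vertex by a point of $S(C_0E)$ gives a simplex of volume at most $C\operatorname{vol}\Delta$, which bounds the point's barycentric coordinates.
- If a grid is $c$-dense in the norm of the John ellipsoid of a convex body $T$, then it contains the vertices of a simplex in $T$ of volume at least $c\operatorname{vol}T$. To see this, perturb a regular simplex inscribed in the half-size ellipsoid.

**Lemma 1 (selection).** Let $H$ be continuous and convex on a convex body, with minimum $H^*$ and sublevel sets $S_H(\cdot)$. Let $G\ge H-E$ on a finite subset $Z$. Suppose some simplex with vertices in $Z\cap\{G\le H^*+3E\}$ has volume at least $c_1\operatorname{vol}S_H(E)$. Give each simplex with vertices in $Z$ the score
$$\log\operatorname{vol}\Delta-\max_{z\text{ a vertex}}G(z)/E.$$
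Every simplex within $1$ of the best score lies in $S_H(C_1E)$ and has volume at least $\operatorname{vol}S_H(E)/C_1$, where $C_1$ depends only on $d$ and $c_1$.

*Proof.* Normalize $H^*=0$ and $\operatorname{vol}S_H(E)=1$. The selected score is at least $\log c_1-4$. If $\max_\Delta H=bE$, the score is at most $\log\operatorname{vol}\Delta-b+1$. Also $\operatorname{vol}\Delta\le\max(b,1)^d$, as in (1). These inequalities bound $b$ above and the volume below. ∎

**Lemma 2 (initialization).** For any $E\ge\max(n,C\sigma)$, the provider alone can produce, with $\varepsilon/2$-privacy, a simplex that locates level $E$ with probability at least $0.98$.

*Proof.* Draw $d+1$ independent points with density proportional to $e^{-f_{\rm P}/E}$ on $\Theta$. Each draw is $2/E$-private. Since $0\le f_{\rm L}\le E$, the density is at most
$$e^2e^{-(f-f^*)/E}/\operatorname{vol}S(E).$$
By (1), all points lie in $S(CE)$ with probability at least $0.99$. Put this body in John position, so that the density is at most $C$. Except with probability $0.01$, no point falls in the body within distance $c$ of the affine span of its predecessors. The simplex then has volume at least $c$ in these coordinates. ∎

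### A.2 Covering a Shell

Let $\varphi:\mathbb R^d\to\mathbb R$ be convex and $2$-Lipschitz, and let $\gamma>0$. The *deficit* at $x$ of an affine minorant $l$ is $\varphi(x)-l(x)$. Let $D_x$ be the convex set of slopes of minorants with deficit at most $\gamma$ at $x$. Define
$$
\|u\|_x=\gamma^{-1}\max_{g,g'\in D_x}\langle g-g',u\rangle,\qquad U_x=\{u:\|u\|_x<1\}.
$$

**Lemma 3.** (a) Every tangent to $\varphi$ at $x$ has deficit at most $\gamma$ on $x+U_x$.

(b) If the sets $x+U_x$, $x\in\Omega$, all lie in a set of finite volume $V$, then at most $C\sqrt V\gamma^{-d/2}$ of the sets $x+U_x/10$, $x\in\Omega$, cover $\Omega$.

*Proof.* (a) Translate and subtract the tangent, so that $x=0$, $\varphi(0)=0$ and $\varphi\ge0$. Let $u\in U_0$, and let $l$ be a tangent at $u$ with slope $g$ and $l(0)=-e$. Then $\langle g,u\rangle=\varphi(u)+e$. If $e>\gamma$, the minorant $(\gamma/e)l$ shows that $\|u\|_0\ge1$, a contradiction. Hence $g\in D_0$, and $\varphi(u)\le\langle g,u\rangle<\gamma$.

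(b) By (a), a minorant with deficit at most $\gamma$ at $x$ has deficit at most $3\gamma$ on $x+U_x$. Conversely, suppose $l$ has deficit at most $\gamma$ at $x+u$, where $\|u\|_x<1/2$. The identity $l(x)=2l(x+u)-l(x+2u)$ and part (a) show that its deficit at $x$ is at most $3\gamma$. Averaging with a tangent shows that tripling the allowed deficit at most triples the widths of $D_x$. Therefore
$$
\tfrac13\|\cdot\|_x\le\|\cdot\|_y\le3\|\cdot\|_x\qquad\text{if }\|y-x\|_x<\tfrac12.\tag{2}
$$

Choose $x_1,x_2,\dots\in\Omega$ greedily, each outside the earlier sets $x_i+U_i/10$, where $U_i=U_{x_i}$. By (2), the sets $x_i+U_i/100$ are disjoint. So at most $CV/v$ indices satisfy $\operatorname{vol}U_i\in[v,2v)$.

We count these indices again using slopes. Since $U_i$ has finite volume, $D_{x_i}$ has interior. Let $g_i+W_i$ be its John ellipsoid, with $W_i$ centered. Then $U_i$ is comparable to $\gamma$ times the polar of $W_i$, so $\operatorname{vol}W_i\ge c\gamma^d/v$.

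Write $l_g$ for the highest minorant with slope $g$. Suppose $g\in(g_i+W_i/2)\cap D_{x_j}$. For $y\in x_j+U_j$ and $w\in W_i/2$,
$$
l_{g+w}(y)\le l_g(y)+3\gamma,\qquad l_{g+w}(x_i)\ge l_g(x_i)-\gamma.
$$
Subtracting gives $\langle w,y-x_i\rangle\le4\gamma$, so $\|y-x_i\|_{x_i}\le16d$. By disjointness, each slope thus belongs to at most $C$ of the sets $g_i+W_i/2$ from one volume class. All slopes have norm at most $2$, so the class has at most $Cv/\gamma^d$ members.

Summing $C\min(V/v,v/\gamma^d)$ over dyadic $v$ proves the bound and shows that the greedy choice terminates. ∎

Let $\mathbb B$ be the unit ball. Let $K$ be a convex body with $\mathbb B\subseteq K\subseteq C\mathbb B$ and gauge $\|\cdot\|_K$. For $0<t\le1$, define the shell
$$\Omega_t=\{x:1-t\le\|x\|_K<1-t/2\}.$$

**Lemma 4.** (a) For $0<\lambda\le1$, the shell $\Omega_t$ can be partitioned into at most $C\lambda^{-d}t^{-(d-1)/2}$ cells, on each of which every convex function $K\to[0,1]$ varies by at most $\lambda$.

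(b) For $0<\alpha\le t$, there is a family $\mathcal C$ with
$$\log|\mathcal C|\le C\sqrt t\,\alpha^{-d/2}\log(2/\alpha)$$
that approximates within $C\alpha$ on $\Omega_t$ every $1$-Lipschitz convex function on $\mathbb R^d$ that is bounded by $C$ on $K$.

*Proof.* Put $\psi(x)=(\|x\|_K-1+t)_+$. Apply Lemma 3 to $\varphi=h+(\gamma/t)\psi$, where $\gamma\le t$ and $h$ is convex and $1$-Lipschitz. For $x\in\Omega_t$ and $u\in U_x$, Lemma 3(a) gives
$$\psi(x+u)+\psi(x-u)\le2\psi(x)+2t\le3t.$$
Thus $\|x\pm u\|_K\le1+2t$. Convexity then gives $\|x+u\|_K\ge1-4t$ and $x+u/5\in K$. In particular, we may take $V=Ct$.

For (a), take $h=0$ and $\gamma=t$. This gives a cover by $Ct^{-(d-1)/2}$ sets $x+U_x/10$ with $x+U_x/5\subseteq K$. On each set, a convex function $K\to[0,1]$ is $10$-Lipschitz in $\|\cdot\|_x$. Subdivide each set into $C\lambda^{-d}$ pieces.

For (b), take $\gamma=\alpha$. On $\Omega_t$, the function $\varphi$ is within $\alpha$ of a maximum of $C\sqrt t\,\alpha^{-d/2}$ tangents. Round their coefficients to multiples of $\alpha$ and subtract the known function $(\alpha/t)\psi$. ∎

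### A.3 Upper Bound in Theorem 1

**Proposition 1.** Let $E\ge\sigma$, $x=E/\sigma$ and $k\ge1$. There is a one-message step with privacy parameters $(\varepsilon,\delta)/(10k^2)$ and the following guarantee. If a public simplex $\Delta$ locates level $E$, then with probability at least $1-1/(100k^2)$ the receiver selects a simplex that locates a public level $E'$ satisfying
$$\sigma\le E'\le\sigma x^\rho(3k\log3x)^C.$$

*Proof.* Put
$$\bar E=C_0E,\qquad\alpha=x^{\rho-1},\qquad\eta=\sigma x^\rho(3k\log3x)^{C},$$
with $C$ large. Note that
$$
\alpha E=\sigma\alpha^{-(d-1)/(2p)}=\sigma x^\rho.\tag{3}
$$
If $\eta>c\bar E$, keep $\Delta$. We may therefore assume $\alpha\bar E\le\eta\le c\bar E$ for a small $c$.

Choose affine coordinates in which $\Delta$ is regular with inscribed ball $\mathbb B$. Let $K=\Theta\cap C\mathbb B$, with $C$ large enough that $S(\bar E)\subseteq K$. Let $Z$ be a grid of spacing $c\alpha$ intersected with $(1-\alpha)K$. The sets $Z_t=Z\cap\Omega_t$, for dyadic $t\in[\alpha,1]$, partition $Z$. We skip the empty ones.

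Write $A$ and $B$ for the sender's and receiver's total losses. We make $O(\log^2 3x)$ calls to (T1)–(T3), and divide the privacy and failure budgets equally among them. This costs only a factor $(3k\log3x)^C$. All sensitivity bounds below hold whether or not $\Delta$ locates level $E$.

**Step 1: removing the affine part.** The convex function $A$ lies above the concave function $f^*-B$. By separation, there is an affine $l^*$ such that on $\Theta$,
$$a:=A-l^*\ge0,\qquad b:=B+l^*-f^*\ge0.$$
Since $a+b=f-f^*$, both functions are at most $\bar E$ on $\Delta$.

The sender releases $A$ at the vertices of $\Delta$ with error at most $\bar E$. Let $\hat l$ be the affine interpolant of these values. Then $l^*-\hat l$ and its gradient are bounded by $C_2\bar E$ on $K$. Put $\Lambda=(C_2+1)\bar E$ and
$$
A_\Lambda(\theta)=\min_{y\in K}\{A(y)-\hat l(y)+\Lambda|\theta-y|\},\qquad H=A_\Lambda+\hat l+B\ \text{ on }K.
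$$
The function $A_\Lambda$ is convex and $\Lambda$-Lipschitz, and $|A_\Lambda|\le C_3\bar E$ on $K$. We have $H\le f$. For the minimizing $y$,
$$H(\theta)-f^*\ge a(y)+b(\theta)+\bar E|\theta-y|.$$
Hence $\min H=f^*$.

Suppose $H(\theta)\le f^*+\tau\bar E$, where $0<\tau\le1$. Then $|\theta-y|\le\tau$, so $(1-\tau)\theta=(1-\tau)y+\tau w$ for some $w\in\mathbb B$. Convexity gives $a((1-\tau)\theta)\le a(y)+\tau\bar E$ and $b((1-\tau)\theta)\le b(\theta)+\tau\bar E$. Consequently,
$$
S(\tau\bar E)\subseteq S_H(\tau\bar E),\qquad(1-\tau)S_H(\tau\bar E)\subseteq S(3\tau\bar E).\tag{4}
$$

**Step 2: reducing sensitivity.** Fix a shell and put $\lambda=\sqrt{\alpha/t}$. Take the partitions of Lemma 4(a) at scales $\lambda_j=2^{-j}$, $0\le j\le J$, where $J$ is least with $\lambda_J\le\lambda$. Choose a representative in every cell. The parent of a level-$j$ representative is the representative of the level-$(j-1)$ cell containing it.

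Using (T1), release $A$ at the level-$0$ representatives. At each later level, release the difference between $A$ at each representative and $A$ at its parent. Level $j$ has $N_j\le C\lambda_j^{-d}t^{-(d-1)/2}$ numbers, each of sensitivity at most $4\lambda_j$. Moreover,
$$
\lambda_jN_j^{1/p}\le(\lambda_jN_j)^{1/p}\le C\alpha^{-(d-1)/(2p)}.
$$
By (3), summing along parents gives public estimates $\hat A$ at the finest representatives with error at most $\eta/2$.

For $z\in Z_t$ with finest representative $z'$, define the unreleased quantity
$$\tilde A(z)=A(z)-A(z')+\hat A(z').$$
It is within $\eta/2$ of $A(z)$, but its sensitivity is only $2\lambda$.

**Step 3: releasing an envelope.** Clip $\tilde A-\hat l$ to $[-C_3\bar E,C_3\bar E]$. Let $h_t$ be the largest convex $\Lambda$-Lipschitz function on $\mathbb R^d$ lying below the clipped values on $Z_t$. Both operations are nonexpansive in the supremum norm, so $h_t$ has sensitivity $2\lambda$. Since $A_\Lambda-\eta/2$ is one such minorant,
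$$A_\Lambda-\eta/2\le h_t\le A-\hat l+\eta/2\qquad\text{on }Z_t.$$

Apply Lemma 4(b) to $h_t/\Lambda$, and release $h_t$ on $Z_t$ by (T3). The approximation error is $C\alpha\Lambda$, and
$$\lambda\log|\mathcal C|\le C\alpha^{-(d-1)/2}\log(2/\alpha).$$
By (3), the released function $\hat h_t$ has error at most $\eta/2$.

**Step 4: selection.** The receiver sets $G=\hat h_t+\hat l+B$ on each $Z_t$. Then
$$H-\eta\le G\le f+\eta\qquad\text{on }Z.$$
The body $(1-\alpha)S(\eta)$ lies in $S(2\eta)$. By (1), it contains a ball of radius $\alpha/2$. It therefore contains a simplex with vertices in $Z$ and volume at least $c\operatorname{vol}S(\eta)$. At these vertices $G\le f^*+3\eta$. By (1) and (4), $\operatorname{vol}S_H(\eta)\le6^d\operatorname{vol}S(\eta)$.

Lemma 1 thus applies at level $\eta$, with a constant $c_1$ independent of $C_0$. Its score has sensitivity $1/\eta$, and there are at most $(C/\alpha)^{d(d+1)}$ candidates. So (T2) maximizes the score to within $1$. Shrink the selected simplex toward the origin by the factor $1-C_1\eta/\bar E\ge1/2$. By (4), the result locates level $\eta$. ∎

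**Iteration.** Start from Lemma 2 at level $\max(n,C\sigma)$. Apply Proposition 1 with $k=R,R-1,\dots,1$. Each receiver includes its selected simplex in its next message. The privacy budgets sum to at most $(\varepsilon,\delta)$, and the total failure probability is below $0.1$.

Let $y_k=\log(E/\sigma)$ when $k$ messages remain, and put $z=\rho^Ry_R\le\log\mu+C$. Then
$$
y_{k-1}\le\rho y_k+C\log(2k)+C\log(1+y_k).\tag{5}
$$
Since $C\log(1+y)\le y/k^2+C'\log(2k)$, we also have $y_{k-1}\le(\rho+k^{-2})y_k+C\log(2k)$. The product $\prod_k(1+1/(\rho k^2))$ converges, so
$$y_k\le C\rho^{-k}z+C\log(k+2).$$
Hence $\log(1+y_k)\le Ck+\log(1+z)$ for $k\ge1$. Substituting into (5) and summing gives $y_0\le z+C\log(2+z)$. Every vertex of the last simplex therefore has excess at most $C\sigma\mu(\log3\mu)^C$. ∎

### A.4 Upper Bound in Theorem 2

**Lemma 5.** Suppose a convex body $T$ lies in a box with sides $r_i$ and contains a translate of $\beta$ times that box. There are powers of two $1\le m_i\le C/\beta$ such that the spacings $t_i=r_i/m_i$ have the following properties.

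1. After reordering, they are within constant factors of the semi-axes of the John ellipsoid of $T$.
2. Any product grid with these spacings along the box axes contains the vertices of a simplex in $T$ of volume at least $c\operatorname{vol}T$.

*Proof.* Write the John ellipsoid as a translate of $\Sigma^{1/2}\mathbb B$. Cholesky factorization with diagonal pivoting orders the box axes so that $\Sigma=LL^\top$ and $L=U\operatorname{diag}(\tau_i)$. Here $U$ is unit lower triangular, with entries bounded by $1$. Both $U$ and $U^{-1}$ have norm at most $C$, so the $\tau_i$ are comparable to the semi-axes.

The containments give $\Sigma_{ii}\le r_i^2$ and $\Sigma\succeq c\beta^2\operatorname{diag}(r_i^2)$. Since $\tau_i^2$ is a Schur complement, $c\beta r_i\le\tau_i\le r_i$. Choose the least $m_i$ with $t_i\le c\tau_i$.

Given any point, choose the coordinates of a grid point successively so that their difference is $L\xi$ with $|\xi_i|\le t_i/\tau_i$. The grid is therefore $c$-dense in the norm of the ellipsoid. ∎

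**Releasing a grid.** Extend the losses to $\mathbb R^d$ by projecting onto $\Theta$. Enclose a given simplex in a box obtained from a constant dilate of its John ellipsoid. If the simplex locates level $E$, the box contains $S(E)$ in its interior, and $S(E)$ contains a translate of $c$ times the box.

A dyadic grid can be generated from one corner by repeated doubling. Each step adds a translate of the current set. Along axis $i$, the steps have lengths $r_i/2,r_i/4,\dots,t_i$. Perform all steps in decreasing order of length. After a step of length $\lambda$, the number of points is at most
$$N(\lambda)=\prod_i\frac{\max(r_i,\lambda)}{\max(t_i,\lambda)}.$$
Release the loss at the corner and the loss differences at each step by (T1). The differences have sensitivity $2\lambda$. Put
$$\kappa=\max\Big\{1,\ \max_{\text{steps }\lambda}\lambda N(\lambda)^{1/p}\Big\}.$$

Let $R=\lfloor d/p\rfloor+1$, $\bar\sigma=\sigma(\log\varepsilon n)^C$ and $E_{\min}=e^{s_0}\bar\sigma$, where $s_0=s_0(d)$ is large. Use the levels $2^jE_{\min}$, up to the first one to which Lemma 2 applies, and initialize at that level.

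For every current simplex, the sender releases all dyadic grids with $m_i\le C\varepsilon n$. For each grid and each level $E'\ge\bar\sigma\kappa$, the receiver selects a simplex by Lemma 1 and (T2). It uses $H=f$, the grid points in $\Theta$, and its own loss added to the released values. Grids with no nondegenerate candidate are discarded.

The number of simplices grows by at most $(C\log\varepsilon n)^{d+1}$ per message, so there are only polylogarithmically many calls in total. Divide the remaining budget equally. For a sufficiently large power in $\bar\sigma$, with probability at least $0.98$, every grid has error at most $\bar\sigma\kappa$ and every selection has score error at most $1$.

**Progress along one branch.** Suppose a current simplex locates level $E$. For each level $E'\le E$, apply Lemma 5 to $S(E')$, with $\beta=cE'/E$ by (1). Call $E'$ *reachable* if the resulting grid satisfies $\bar\sigma\kappa\le E'$. In that case the next message produces a simplex locating $E'$. Level $E$ itself is reachable, because its grid has $\kappa\le C$.

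Let $w_i(E)\le1$ be the John semi-axes of $S(E)$. Define
$$
\Phi(E)=\sum_{i=1}^d\frac{\log(1/w_i(E))}{\log(1/w_i(E))+\log(E/\bar\sigma)}\in[0,d].
$$
Changing the widths or the level by constant factors changes $\Phi$ by at most $C/s_0$.

Suppose $E'$ is not reachable. Put
$$a_i=\log(1/r_i),\quad a_i'=\log(1/t_i),\quad s=\log(E/\bar\sigma),\quad s'=\log(E'/\bar\sigma).$$
Some step length $\lambda=e^{-b}$ then satisfies
$$\sum_i\big(\min(a_i',b)-\min(a_i,b)\big)>p(b+s').$$
We have $a_i,b\ge-C$, so $a_i+s'$ and $b+s'$ are positive. The $i$th summand divided by $b+s'$ is largest at $b=a_i'$. Therefore
$$\sum_i\frac{a_i'-a_i}{a_i'+s'}>p.$$
The bound $m_i\le CE/E'$ gives $a_i'+s'\le a_i+s+C$, and hence
$$\frac{a_i}{a_i'+s'}\ge\frac{a_i}{a_i+s}-\frac C{s_0}.$$
Up to order and constant factors, the $r_i$ are the $w_i(E)$ and the $t_i$ are the $w_i(E')$. It follows that
$$\Phi(E')\ge\Phi(E)+p-C/s_0.\tag{6}$$

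Follow the branch that always moves to the lowest reachable level. Unless that level is $E_{\min}$, half of it is not reachable. By (6), the move then raises $\Phi$ by at least $p-C/s_0$. Since $Rp\ge d+1$, for large $s_0$ this cannot happen $R$ times.

The last message therefore includes a grid with error at most $E_{\min}$ that meets $S(E_{\min})$. The receiver applies (T2) to all points in $\Theta$ of grids with $\bar\sigma\kappa\le E_{\min}$, minimizing estimated total loss. The excess is at most $4E_{\min}$. ∎

### A.5 Private Pointer Chasing

Let $N=R+1$ and $k_i=N+1-i$. Let $V_0,\dots,V_N$ be finite sets of sizes $M_i$, with $M_0=1$ and $M_N=2$. Group $i$ consists of $n_i$ records, each encoding a map $V_{i-1}\to V_i$. The recipient of the first message holds the odd groups, and its sender holds the even groups.

**Lemma 6.** Suppose $\sum_in_i\le n$, $N^2n\delta\le c$, and
$$M_{i-1}\ge Ck_i^8(\varepsilon n_i)^p\qquad(2\le i\le N).$$
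There is a joint distribution of the records and a path $v_0,\dots,v_N$ with these properties.

1. With probability at least $0.9$, for all $i$, every record in group $i$ maps $v_{i-1}$ to $v_i$.
2. In any private $R$-message protocol, the last recipient guesses $v_N$ with probability at most $0.7$.

*Proof.* Choose all pointers $\pi_i(v)\in V_i$, for $v\in V_{i-1}$, independently and uniformly. Set $v_i=\pi_i(v_{i-1})$.

If $\delta=0$, every record in group $i$ equals $\pi_i$.

If $\delta>0$, give each entry an independent angle $\xi_{i,v}$. With probability $\gamma_i=1/(20k_i^2)$ it is uniform on $[0,\pi/2]$, and otherwise it equals $\pi/2$. Independently across records and entries, a record maps $v$ to $\pi_i(v)$ with probability $\sin^2\xi_{i,v}$, and otherwise to a fixed default element. Property 1 follows from $\sum_i\gamma_i<0.1$.

For $i\ge2$, consider the law of $\pi_i(v)$ given all messages and $\pi_1,\dots,\pi_{i-1}$. Let $\eta_i$ be its expected total variation distance from uniform, averaged over $v\in V_{i-1}$. Write $M=M_{i-1}$.

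*Pure privacy.* By group privacy, the mutual information between $\pi_i$ and the messages, given the other tables, is at most $\varepsilon n_i$. Independence of the entries and Pinsker's inequality give
$$\eta_i\le\sqrt{\varepsilon n_i/(2M)}.$$

*Approximate privacy.* Fix all pointers and angles. A record of group $i$ is determined by a vector $z$ of independent bits with means $\sin^2\xi_{i,v}$. Let $Q$ be its law, let $\Pi$ be the law of the messages $W$, and write $\partial_v=\partial/\partial\xi_{i,v}$. The scores $\partial_vQ/Q$ are independent and centered, with variance at most $4$. Thus, for all real $c_v$,
$$\Big\|\sum_vc_v\partial_vQ\Big\|_1\le2\Big(\sum_vc_v^2\Big)^{1/2}.\tag{7}$$

Choose tests $\phi_v$ with values in $[-1,1]$ that attain $\|\partial_v\Pi\|_1$, and put
$$Y_z(w)=\sum_v\phi_v(w)\,\partial_vQ(z).$$
Let $W^{j,z}$ denote the messages when the $j$th record of the group is forced to have bits $z$. The product rule gives
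$$\sum_v\|\partial_v\Pi\|_1=\sum_{j=1}^{n_i}\sum_z\mathbb E\,Y_z(W^{j,z}).$$
Applying privacy to the positive and negative parts of $Y_z$ gives
$$
\mathbb E\,Y_z(W^{j,z})\le\mathbb E\,Y_z(W^{j,0})+2\varepsilon\,\mathbb E|Y_z(W^{j,0})|+2\delta\|Y_z\|_\infty .
$$
For every $w$, we have $\sum_zY_z(w)=0$. By (7), $\sum_z|Y_z(w)|\le2\sqrt M$ and $\sum_z\|Y_z\|_\infty\le2M$. Therefore
$$\sum_v\|\partial_v\Pi\|_1\le4n_i(\varepsilon\sqrt M+\delta M).$$

Now average over the pointers and angles. In the $v$th term, keep only the uniform component of $\xi_{i,v}$. This yields
$$
\frac1M\sum_v\mathbb E\int_0^{\pi/2}\|\partial_v\Pi\|_1\,d\xi_{i,v}\le\frac{2\pi n_i}{\gamma_i}\Big(\frac{\varepsilon}{\sqrt M}+\delta\Big).
$$
The integral bounds the change in $\Pi$ when $\xi_{i,v}$ is replaced by zero. After that replacement, $\pi_i(v)$ is independent of the messages and all other pointers. Hence
$$\eta_i\le Ck_i^2n_i\big(\varepsilon/\sqrt M+\delta\big).$$

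In both cases, the hypotheses give $\sum_i\eta_i\le0.2$.

*Following the path.* Let $\mathcal F_t$ consist of the first $t$ messages and $v_1,\dots,v_t$. Given the preceding items, each item is determined by one party's pointers, records and coins. The two parties' variables are therefore conditionally independent given $\mathcal F_t$.

Let $e_t$ be the expected total variation distance between the law of $v_{t+1}$ given $\mathcal F_t$ and the uniform law. Then $e_0=0$.

Message $t$ is sent by the holder of group $t+1$, while $v_t$ is determined by the other party. Given $\mathcal F_{t-1}$, the node $v_t$ is thus independent of the pair consisting of message $t$ and $\pi_{t+1}$. Let $\zeta(v)\in[0,1]$ be the distance from uniform of the law of $\pi_{t+1}(v)$, given $\mathcal F_{t-1}$ and message $t$. Then
$$
e_t=\mathbb E\sum_v\Pr(v_t=v\mid\mathcal F_{t-1})\,\zeta(v)\le e_{t-1}+\frac1{M_t}\sum_v\mathbb E\,\zeta(v)\le e_{t-1}+\eta_{t+1}.
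$$
The last inequality holds because further conditioning increases expected distance from uniform.

Hence $e_R\le0.2$. Given $\mathcal F_R$, the last recipient's variables are independent of $v_N$. Its success probability is at most $1/2+e_R$. ∎

### A.6 Lower Bounds in Theorems 1 and 2

**A two-point bound.** Give one party $j=\lceil1/(10\varepsilon)\rceil$ copies of $(1+\theta_1)/2$, or $j$ copies of $(1-\theta_1)/2$. Let all other losses be zero. Excess below $j/2$ identifies the case. Success probability $0.9$ in both cases contradicts group privacy, because $0.9>e^{1.1}(0.1+j\delta)$. Thus $\mathcal E_R\ge\mathcal E_R^{\rm Lip}\ge c/\varepsilon$, even for smooth losses. It remains to prove each lower bound when its right side exceeds a large constant times $1/\varepsilon$.

Both constructions place a point $u_w$ at each node $w=(v_1,\dots,v_i)$ of a tree. For a node $w$ of depth $i-1$, a record of group $i$ selects a child $w'$ by applying its map to the last entry of $w$. Unused records have zero loss.

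We arrange that, under property 1 of Lemma 6, small excess identifies $v_N$. Small excess then has probability at most $0.8$, so the protocol fails on some fixed input.

**Proof of the lower bound in Theorem 1.** Let $r_0=1$ and $r_i=c\,r_{i-1}M_i^{-1/(d-1)}\le r_{i-1}/2$. Place all points on the unit sphere. By packing, the children of a node of depth $i-1$ can be placed within $r_{i-1}$ of it and $8r_i$ apart. By induction, all points of depth $i$ are at least $8r_i$ apart.

Choose the $M_i$ backward. Start from $x_N=X\ge1$ and $M_N=2$, and set
$$
M_i=\lceil Ck_{i+1}^8x_{i+1}^p\rceil,\qquad x_i=2x_{i+1}(r_{i-1}/r_i)^2.
$$
Since $1+2p/(d-1)=1/\rho$,
$$\log x_i\le\rho^{-1}\log x_{i+1}+C\log(2k_{i+1}).$$
The series $\sum_k\rho^k\log(2k)$ converges, so $\log x_1\le\rho^{-R}(\log X+C)$.

Taking $X=c\mu$ with $c$ small therefore gives $x_1\le\varepsilon n/12$. If $X<1$, the two-point bound suffices. Otherwise $n$ is large and $N\le C\log\log n$, so $N^2n\delta\le c$. Set
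$$n_i=\lceil5x_i/\varepsilon\rceil,\qquad\omega_i=\frac{x_i}{\varepsilon r_{i-1}^2}.$$
Then $\sum_in_i\le12x_1/\varepsilon\le n$ and $\omega_{i+1}=\omega_i/2$. The hypotheses of Lemma 6 hold.

Define the affine functions
$$q_w(\theta)=1-\langle u_w,\theta\rangle=\tfrac12|\theta-u_w|^2+\tfrac12(1-|\theta|^2).$$
A record of group $1$ has loss $(\omega_1/n_1)q_{w'}$, where $w'$ is its selected child of the root. A record of group $i\ge2$ has loss
$$
\frac{\omega_i}{n_i}\max_{w\text{ of depth }i-1}\big(q_{w'}(\theta)-2q_w(\theta)+4r_{i-1}^2\big)_+ .\tag{8}
$$
These losses are convex. They lie in $[0,1]$, because on $\Theta$ we have $0\le q_w\le2$ and
$$q_{w'}-2q_w\le\tfrac12|\theta-u_{w'}|^2-|\theta-u_w|^2\le|u_w-u_{w'}|^2\le r_{i-1}^2.$$

Assume property 1, and let $u^*$ be the point at the end of the path. It lies within $2r_{i-1}$ of its ancestor of depth $i-1$. So the affine term of that ancestor in (8) is nonnegative at $u^*$.

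Every other node of that depth is at some distance $D\ge6r_{i-1}$ from $u^*$. Its affine term at $u^*$ is at most
$$\tfrac12(D+r_{i-1})^2-D^2+4r_{i-1}^2<0.$$
Each loss thus dominates the affine term of the true path, with equality at $u^*$. Since $\omega_i=2\omega_{i+1}$, these terms telescope, and
$$
f(\theta)-f(u^*)\ge\omega_N(1-\langle u^*,\theta\rangle)\ge\tfrac12\omega_N|\theta-u^*|^2.
$$
Excess below $8\omega_Nr_N^2=cX/\varepsilon$ places the output within $4r_N$ of $u^*$, which identifies $v_N$. ∎

**Proof of the lower bound in Theorem 2.** Here $N\le d$, and we may assume that $\varepsilon n$ is large. Take $n_i=\lfloor n/N\rfloor$, $M_N=2$, and $M_i=\lceil C(\varepsilon n)^p\rceil$ for $1\le i<N$. Lemma 6 applies.

Put the root at the origin. For a small $\beta=\beta(d)$, let $r_0=1$ and $r_i=c\beta r_{i-1}M_i^{-1/d}$. Place children within $\beta r_{i-1}$ of their parent and $3r_i$ apart. All points of depth $i$ are then at least $3r_i$ apart.

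Let $\chi$ be a smooth function equal to $1$ on $\mathbb B/2$ and $0$ outside $\mathbb B$. A record of group $i$ has loss
$$
\frac{1+|\theta|^2}{4}-\frac N2\sum_{w\text{ of depth }i-1}\chi\Big(\frac{\theta-u_w}{r_{i-1}}\Big)\langle u_{w'}-u_w,\theta-u_w\rangle .
$$
The summands have disjoint supports. For small $\beta$, the subtracted term has value, gradient and Hessian bounded by $1/4$. The loss therefore satisfies Assumption 2, and its Hessian lies between $I/4$ and $3I/4$.

Assume property 1. Near the endpoint $u^*$, the cutoff of each ancestor equals $1$ and all other cutoffs vanish. The increments $u_{w'}-u_w$ along the path sum to $u^*$, so $\nabla f(u^*)=0$. Strong convexity gives
$$f(\theta)-f^*\ge cn|\theta-u^*|^2.$$
Hence excess below $cnr_N^2$ identifies $v_N$. Finally, $nr_N^2\ge c\,n(\varepsilon n)^{-2pR/d}$. ∎

### A.7 Proof of Corollary 1

By the lower bound of Theorem 1, error $C_*/\varepsilon$ requires $\rho^R\log(\varepsilon n)\le C$. This gives both lower estimates. For $\delta=0$, the upper estimate also follows directly from Theorem 1.

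For $\delta>0$, run the iteration of Appendix A.3 for $\lceil\log\log(\varepsilon n)/\log(1/\rho)\rceil$ messages. The resulting simplex locates a level at most $C\sigma=C\sqrt{\log(1/\delta)}/\varepsilon$. Continue from that simplex with the pure-privacy version of the iteration. It reaches level $C/\varepsilon$ in $O_d(\log\log\log(1/\delta))$ further messages.

Initialization and the two phases use privacy budget at most $\varepsilon/2+2\sum_k\varepsilon/(10k^2)<\varepsilon$, and only the first phase uses $\delta$. Their total failure probability is below $0.1$. ∎
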